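# WHEN SIMULATED ANNEALING IS AN APPROXIMATION SCHEME: A CLASSIFICATION OF INTERACTION GRAPHS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time that simulated annealing needs to come within $\varepsilon n$ of the minimum of a sum of $n$ bounded local terms on a graph $G$ of bounded degree. The worst case is governed by $K_G(\eta)$, the least size of the pieces into which $G$ can be cut by deleting $\eta n$ edges. For fixed accuracy, number of labels and interaction range, there is an $\eta>0$ such that a constant temperature succeeds in $n\exp(O(K_G(\eta)))$ steps. Our main result is a converse. For each $\eta>0$ there are an accuracy and a number of labels such that *every* $G$ with $K_G(\eta)$ large carries a nearest-neighbor pairwise cost on which annealing from a uniformly random state needs $n\exp(\Omega(K_G(\eta)))$ steps. This holds for arbitrary, even state-dependent, temperatures, for time-dependent or nonsymmetric single-site proposals within a fixed factor of uniform, and for measurement errors of median zero. Hence on a class of bounded-degree graphs, annealing is an additive approximation scheme for all local costs in linear time iff the class is hyperfinite, and in polynomial time iff $K_G(\eta)=O(\log n)$ for every $\eta>0$.

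## 1. Introduction

Simulated annealing [1] looks for a state of low cost by trying small random changes. It keeps every change that does not raise the cost, and keeps the others with a probability set by a temperature. In many applications, image restoration [2] among them, a state assigns labels to the vertices of a graph and the cost is a sum of local terms. We shall determine the classes of bounded-degree graphs on which annealing quickly finds a good state for every such cost.

Let $G=(V,E)$ have $n$ vertices, called *sites*, each of degree at most $\Delta$. Let $\Sigma$ be a set of $q\ge2$ labels and let $\Omega=\Sigma^V$. An *energy function of range $r$* is a sum

$$U(x)=\sum_{v\in V}U_v(x),\qquad x\in\Omega,$$

where $U_v$ takes values in $[0,1]$ and depends only on the labels within distance $r$ of $v$. Two states are *adjacent* if they differ at exactly one site. Given temperatures $T_k>0$, the *annealing chain* $\{x_k\}$ proposes a uniformly chosen label at a uniformly chosen site. It moves from $x$ to an adjacent state $y$ with probability

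$$P_\beta(x,y)=\frac1{nq}\min\left[1,e^{-\beta(U(y)-U(x))}\right],\qquad \beta=1/T_k,$$

and otherwise stays at $x$. The target is

$$S_\varepsilon=\{x\in\Omega: U(x)\le \min U+\varepsilon n\}.$$

The classical theory fixes $U$ and lets $k\to\infty$. Hajek [3] showed that under $T_k=T/\log k$ the chain converges in probability to the minimum iff $T$ is at least the depth of the deepest nonglobal local minimum. This depth may grow with $n$. Gelfand and Mitter [4] argued that one should instead ask whether a set of low energy states has been visited by time $k$, and they bounded the probability of this from below. Their constants refer to paths from the worst state all the way to the target, and the estimation of these constants was left open. They also allowed nonsymmetric proposals, and named three modifications for study: time-dependent proposals, noisy energy differences, and state-dependent temperatures. Their paper thus suggests two questions. For which large problems is the finite-time behavior good? Do the modifications enlarge this set of problems?

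The answers so far concern particular problems or particular graphs. Annealing is an approximation scheme for matchings [5] and for spanning trees [6]. Chen, Mikulincer, Reichman and Wein [7] showed that it approximates independent sets well on forests. They also constructed graphs on which it does badly, in some cases even with adaptive temperatures. Liu et al. [8] showed that a chain can reach useful states long before it mixes. Skachkov and Dorn [9] have recently shown that single-vertex Metropolis chains give efficient approximation schemes on minor-free graphs. We know of no lower bound that applies to an arbitrary graph, and so of no necessary and sufficient condition.

In this paper we answer both questions for graphs of bounded degree, in the worst case over energy functions. The answers depend on one quantity: the least $K=K_G(\eta)$ such that deleting at most $\eta n$ edges leaves components of at most $K$ sites.

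In Section 2 we fix notation and define a class of processes that covers the three modifications, provided the proposals stay within a fixed factor of uniform and the errors have median zero. In Section 3 we give a finite-time bound. It implies that for given $\Delta,q,r,\varepsilon$, a constant temperature reaches $S_\varepsilon$ in $n\exp(O(K_G(\eta)))$ steps for a suitable $\eta$. This part is close in spirit to [8] and [9].

Section 4 contains our main result. Given $\eta$, we construct on every graph with $K_G(\eta)$ large an energy function on which all of these processes, started at random, need $n\exp(\Omega(K_G(\eta)))$ steps to reach an accuracy depending on $\eta$. The energy may be taken pairwise with $q$ depending on $\eta$, or binary with $r$ depending on $\eta$. The two bounds use different values of $\eta$, but they match once all accuracies are considered. This gives the classification. It also shows that if a modified process is a polynomial-time approximation scheme for all local costs on a class of bounded-degree graphs, then so is the plain chain at constant temperature.

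## 2. Notation and Preliminaries

Throughout, $\Delta\ge3$ is fixed, all graphs have degree at most $\Delta$, and $n$ is the number of sites of the graph in question. We write $\mathbb N=\{1,2,\dots\}$. A ball of radius $r$ has at most $b=1+\Delta+\dots+\Delta^r$ sites. Thus $0\le U\le n$, and changing one label changes $U$ by at most $b$. We call $U$ *pairwise* if each $U_v$ is a sum of functions of $x(v)$ and of pairs $(x(v),x(u))$ with $uv\in E$. A pairwise energy has range 1.

An edge is *cut* by a partition of $V$ if its ends lie in different blocks. So $K_G(\eta)$ is the least $K$ for which some partition into blocks of size at most $K$ cuts at most $\eta n$ edges. It is nonincreasing in $\eta$. A class of graphs is *hyperfinite* [10] if $K_G(\eta)$ is bounded on the class for every $\eta>0$.

**Example 2.1** A subgraph of $\mathbb Z^d$ has $K_G(\eta)\le\lceil d/\eta\rceil^d$, as one sees by cutting along a randomly shifted grid. Planar graphs, and graphs excluding a fixed minor, have $K_G(\eta)=O(\eta^{-2})$ by the separator theorems [11], [12]. A cubic graph of girth $g$ has $K_G(1/2)\ge g$. If every set $A$ of at most $n/2$ sites has at least $h|A|$ outgoing edges, then $K_G(\eta)>n/2$ for $\eta<h/2$. Disjoint unions of such expanders give intermediate rates of growth. ◀

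**Example 2.2** Let $\Sigma=\{0,1\}$. Put $U_v=0$ if $v$ has label 1 and all its neighbors have label 0, and $U_v=1$ otherwise. The sites with $U_v=0$ form an independent set, and the largest independent set has $n-\min U\ge n/(\Delta+1)$ elements. Here the additive error $\varepsilon n$ amounts to a relative error of at most $(\Delta+1)\varepsilon$. ◀

Let $0<\alpha\le1$. An *$\alpha$-annealing process* is a random sequence $\{x_k\}$ in $\Omega$, not necessarily Markov, with the following properties. The state $x_0$ is uniformly distributed, at most one label changes at each step, and for every $y$ adjacent to $x_k$,

$$P\{x_{k+1}=y\mid x_0,\dots,x_k\}\le\frac1{\alpha nq},\tag{2.1}$$

$$P\{x_{k+1}=y\mid x_0,\dots,x_k\}\ge\frac{\alpha}{nq}\quad\text{if }U(y)\le U(x_k).\tag{2.2}$$

Moves that raise the energy are subject only to (2.1).

**Example 2.3** Start from a uniformly random state. The annealing chain satisfies (2.1) and (2.2) with $\alpha=1$, however the temperature depends on the time, the state or the past. Now let the proposal probabilities vary in the same way, not necessarily symmetrically, within a factor $C$ of $1/nq$. Let each energy difference be measured with an error whose conditional median, given the past and the proposed move, is zero. The resulting process satisfies (2.1) and (2.2) with $\alpha=1/(2C)$. ◀

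It will help to separate the randomness of the proposals from the decisions to accept them. Let $x_0$ be uniform on $\Omega$. Independently, let the *marks* $(v_k,a_k,u_k)$, $k\in\mathbb N$, be independent and uniform on $V\times\Sigma\times[0,1]$. A mark is *forced* if $u_k\le\alpha$. Write $y_k$ for the state $x_{k-1}$ with label $a_k$ placed at $v_k$. A trajectory $x_0,x_1,\dots$ is *$\alpha$-admissible* if $x_k\in\{x_{k-1},y_k\}$ for all $k$, and $x_k=y_k$ whenever the $k$th mark is forced and $U(y_k)\le U(x_{k-1})$.

A process that satisfies (2.2), and satisfies (2.1) with right side $1/nq$, can be realized as an $\alpha$-admissible trajectory. One accepts $y_k$ when $u_k$ is at most $nq$ times the conditional probability of that move.

## 3. Finite-time Behavior

We bound the probability that the annealing chain has not yet visited $S_\varepsilon$. The point is that a state outside $S_\varepsilon$ can be improved in many blocks of a good partition, and each improvement has a probability that depends only on the size of the block. The block replacement goes back to [11], and the comparison along paths is as in [13]. As in [14], we need an inequality only on the complement of the target.

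Let $\mu_\beta(x)=e^{\beta(n-U(x))}$ and $\|g\|_\beta^2=\sum_x\mu_\beta(x)g(x)^2$. The matrix $P_\beta$ is self-adjoint for the corresponding inner product, and

$$\mathcal E_\beta(g):=\langle g,(I-P_\beta)g\rangle_\beta=\frac1{nq}\sum_{\{z,z'\}\text{ adjacent}}\min[\mu_\beta(z),\mu_\beta(z')]\,(g(z)-g(z'))^2 .$$

For $0<\varepsilon\le1$ put

$$K=K_G\!\left(\frac{\varepsilon}{8b^2}\right),\qquad \beta_\varepsilon=\frac4\varepsilon\log\frac{8bq}{\varepsilon},\qquad a=\frac{\varepsilon}{8bK^2q^{K+1}}.\tag{3.1}$$

**Proposition 3.1** Let $U$ have $q$ labels and range $r$, and let $\beta\ge\beta_\varepsilon$. If $g$ vanishes on $S_\varepsilon$, then

$$\mathcal E_\beta(g)\ge a\,e^{-\beta bK}\|g\|_\beta^2 .$$

**Proof** We drop the subscript $\beta$. Let $V_1,V_2,\dots$ be a partition into blocks of size at most $K$ that cuts at most $\varepsilon n/8b^2$ edges. Let $x^*$ minimize $U$. Let $x^i$ agree with $x^*$ on $V_i$ and with $x$ elsewhere, and put $\delta_i(x)=U(x)-U(x^i)$.

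If the ball of radius $r$ about $v$ lies in one block, then $U_v$ contributes $U_v(x)-U_v(x^*)$ to $\sum_i\delta_i(x)$. Otherwise it contributes at least $-b\ge U_v(x)-U_v(x^*)-2b$. In the second case the ball contains a cut edge, so this case occurs for at most $\varepsilon n/8b$ sites. Hence

$$\sum_i\delta_i(x)\ge U(x)-U(x^*)-\frac{\varepsilon n}4>\frac{3\varepsilon n}4,\qquad x\notin S_\varepsilon .$$

Let $\Omega_i=\{x:\delta_i(x)\ge\varepsilon|V_i|/4\}$. Since $\delta_i\le b|V_i|$, every $x\notin S_\varepsilon$ satisfies $\sum_{i:\,x\in\Omega_i}|V_i|\ge\varepsilon n/2b$. Therefore

$$\frac{\varepsilon n}{2b}\|g\|^2\le 2\sum_i|V_i|\sum_{x\in\Omega_i}\mu(x)g(x^i)^2+2K\sum_i\sum_x\mu(x)\,(g(x)-g(x^i))^2.\tag{3.2}$$

For $x\in\Omega_i$ we have $\mu(x)\le e^{-\beta\varepsilon|V_i|/4}\mu(x^i)$. The map $x\mapsto x^i$ is $q^{|V_i|}$-to-one, and $qe^{-\beta\varepsilon/4}\le\varepsilon/8b$. So the first term on the right of (3.2) is at most $(\varepsilon n/4b)\|g\|^2$.

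For the second term, pass from $x$ to $x^i$ in at most $K$ single-site changes. Every state $z$ on the way satisfies $\mu(x)\le e^{\beta bK}\mu(z)$. A given adjacent pair occurs for only one $i$, and then for at most $q^K$ states $x$. By the Cauchy–Schwarz inequality the second term is at most $2K^2q^Ke^{\beta bK}\,nq\,\mathcal E(g)$. Substituting both estimates in (3.2) proves the proposition. ∎

**Theorem 3.1** Let $U$ have $q$ labels and range $r$, let $K,\beta_\varepsilon,a$ be given by (3.1), and let $1/\beta_\varepsilon\ge T_0\ge T_1\ge\dots>0$. Then for every initial state and every $k\in\mathbb N$,

$$P\{x_j\notin S_\varepsilon,\ j=0,\dots,k\}\le\exp\left[\frac n2\left(\log q+\frac1{T_{k-1}}\right)-a\sum_{j=0}^{k-1}e^{-bK/T_j}\right].\tag{3.3}$$

**Proof** Let $J=\Omega\setminus S_\varepsilon$ and $\beta_j=1/T_j$. Put $h_k=1_J$ and $h_j=1_J\,P_{\beta_j}h_{j+1}$. The probability in question is $h_0(x_0)$.

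The restriction of $P_{\beta_j}$ to $J$ is self-adjoint with nonnegative entries, so its norm equals its largest eigenvalue. Proposition 3.1 gives

$$\|h_j\|_{\beta_j}\le\left(1-ae^{-\beta_jbK}\right)\|h_{j+1}\|_{\beta_j}.$$

Since $U\le n$, the weights $\mu_\beta$ are at least 1 and nondecreasing in $\beta$. Hence

$$h_0(x_0)\le\|h_0\|_{\beta_0}\le\|1_J\|_{\beta_{k-1}}\prod_{j=0}^{k-1}\left(1-ae^{-\beta_jbK}\right).$$

As $\|1_J\|_\beta^2\le q^ne^{\beta n}$, (3.3) follows. ∎

**Remarks on Theorem 3.1** (1) Take $T_k=T/\log(k+k_0)$ with $T>bK$ and $k_0\ge e^{T\beta_\varepsilon}$. For fixed $K,T,k_0$, the bound falls below $e^{-n}$ after $O((n\log n)^{T/(T-bK)})$ steps. The constant $bK$ takes the place of the total ascent in [4, Theorem 3.1]. That ascent is in general proportional to $n$, because separate parts of the system each contribute to it.

(2) The chain is not told the partition, and it need not be close to equilibrium.

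(3) The proof uses the symmetry of the proposals. We claim no such bound for general $\alpha$-annealing processes.

**Corollary 3.1** For every $q,r$ and $\varepsilon>0$ there are $T,\eta,C>0$ with the following property. For every $G$, every energy function on $G$ with $q$ labels and range $r$, and every initial state, the chain at constant temperature $T$ satisfies

$$P\{x_k\in S_\varepsilon\}\ge1-e^{-n},\qquad k\ge n\,e^{CK_G(\eta)}.$$

**Proof** We may assume $\varepsilon\le1$. Take $1/T=\beta=\beta_{\varepsilon/2}$ and $\eta=\varepsilon/16b^2$. For large $C$, Theorem 3.1 shows that the chain visits $S_{\varepsilon/2}$ by time $k$ except with probability $e^{-2n}$. If $x\in S_{\varepsilon/2}$ and $y\notin S_\varepsilon$, reversibility gives, for all $j$,

$$P_\beta^j(x,y)\le\mu_\beta(y)/\mu_\beta(x)\le e^{-\beta\varepsilon n/2}\le(16q)^{-4n}.$$

Summing over $y$ and using the strong Markov property at the first visit, we get $P\{x_k\notin S_\varepsilon\}\le2e^{-2n}\le e^{-n}$. ∎

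## 4. The Converse and the Classification

A graph that cannot be cut into small pieces contains a large part in which small sets expand. We divide this part into cells and build an energy with two phases. The "on" phase is optimal, while a random state starts in the "off" phase. Because of the expansion, at least half of any small cluster of on cells can be switched off without raising the energy. No annealing process can refuse all such moves, and moves that switch a cell on are rarely proposed.

The expansion may be very weak, so that no site can tell from its neighbors that it lies in a small cluster. To obtain a pairwise energy we pass this information along "wires," many of which share each site.

We need two lemmas, which are proved in the Appendix. From now on, norms and inner products are the ordinary Euclidean ones.

**Lemma 4.1** Let $0<\eta\le1$, let $m,\kappa\in\mathbb N$ with $m\ge2\Delta/\eta$, and suppose that $K_G(\eta)>256\Delta m\kappa$. Put

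$$s=\lceil320\Delta^4/\eta^2\rceil,\qquad D=(\Delta^2m+1)^s.$$

Then there is a family $\mathcal C$ of $N\ge\eta n/(2\Delta^2m)$ disjoint connected sets of sites, called *cells*. Each cell has between $m$ and $\Delta m$ sites, and consists of one site, its *terminal*, together with a connected set, its *body*. There is also a symmetric stochastic matrix $W$ on $\mathcal C$ such that:

(i) $W(c,c')>0$ iff there is a chain $c=c_0,\dots,c_i=c'$ in $\mathcal C$, $0\le i\le s$, in which consecutive bodies are joined by an edge, and each row of $W$ has at most $D$ positive entries;

(ii) $\|W1_A\|^2\le|A|/32$ for all $A\subset\mathcal C$ with $|A|\le2\kappa$.

Write $c\sim c'$ when $W(c,c')>0$. Connectedness of sets of cells will refer to this relation. A connected set is *large* if it has more than $\kappa$ cells. Put

$$\Phi(A)=\{c\in\mathcal C:(W1_A)(c)>1/4\}.$$

The map $\Phi$ is increasing, and (ii) gives

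$$|\Phi(A)|\le|A|/2\qquad\text{if }|A|\le2\kappa.\tag{4.1}$$

Let $M$ be the largest number of sites in a component of $G$.

**Lemma 4.2** In the setting of Lemma 4.1, let $F_0,F_1,\dots$ be random subsets of $\mathcal C$, and call $(c,j)$ a *fault* if $c\in F_j$. Suppose that for each $i$, any $i$ given pairs are all faults with probability at most $\theta^i$, where $\theta=(18eD^4)^{-2}$. Define

$$B_0=F_0,\qquad B_j=F_j\cup\Phi(B_{j-1}).$$

Then for every cell $c$ and every $t\in\mathbb N$,

$$P\{c\text{ lies in a large connected subset of }B_j\text{ for some }j<t\}\le 2t\min[M,D^{\kappa+t}]\,(eD^2)^{-\kappa}.$$

**Proposition 4.1** Let $\eta,\alpha\in(0,1]$. There are integers $m\ge2\Delta/\eta$ and $q$, and an $\varepsilon>0$, depending only on $\Delta,\eta,\alpha$, with the following property. If $\kappa\in\mathbb N$ and $K_G(\eta)>256\Delta m\kappa$, then $G$ carries a pairwise energy function with $q$ labels such that for all $t\in\mathbb N$,

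$$P\{\text{some }\alpha\text{-admissible trajectory visits }S_\varepsilon\text{ by time }nt/2\}\le 8t\min[M,D^{\kappa+t}]\,(eD^2)^{-\kappa}.\tag{4.2}$$

With other values of $m$ and $\varepsilon$, the same holds for an energy function with two labels whose range depends only on $\Delta,\eta,\alpha$.

**Proof** *Step 1. A reduction.* Take the cells of Lemma 4.1. For $A\subset\mathcal C$ let

$$H(A)=\frac N2+\frac{|A|}2-\langle1_A,W1_A\rangle ,$$

and let $\nu(A)$ be the number of cells in large components of $A$. The inner product is additive over the components $A'$ of $A$. Each component contributes at most $|A'|$. By Lemma 4.1(ii), a component that is not large contributes at most $|A'|/2$. Hence

$$H(A)\ge(N-\nu(A))/2.\tag{4.3}$$

Attach the marks to the successive arrivals of an independent Poisson process of rate $n$. Trajectories now run in continuous time, and the sites receive independent streams of marks at rate 1. Fix a number $\tau\ge1$, to be chosen below, and let $I_j=[j\tau,(j+1)\tau)$. We shall construct an energy $U$, a map $x\mapsto A(x)\subset\mathcal C$, and faults satisfying the hypothesis of Lemma 4.2, such that

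(A) $H(A(x))\le N/4$ for all $x\in S_\varepsilon$;

(B) almost surely, for every $j$, every admissible trajectory has $A(x)\subset B_j$ throughout $I_j$.

These two facts imply (4.2). The event in (4.2) is independent of the arrival times. Since $n>256$, Chebyshev's inequality shows that at least $nt/2$ marks arrive before time $t\tau$ with probability at least $1/2$. When both events occur, (A), (B) and (4.3) show that at least $N/2$ cells lie in large connected subsets of some $B_j$ with $j<t$. By Markov's inequality this has probability at most twice the bound of Lemma 4.2.

*Step 2. The pairwise energy.* Take $m=\lceil2\Delta/\eta\rceil$. For each unordered pair of distinct cells $c\sim c'$, choose a chain as in Lemma 4.1(i). Join the two terminals by a simple path whose interior is nonempty and lies in the bodies of the chain. Call this path the *wire* $cc'$. It has at most $L=(s+1)\Delta m$ interior sites, none of them a terminal. Every cell of the chain is related by $\sim$ to both $c$ and $c'$, so a body site lies on at most $\ell=D^2$ wires.

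Let $w\ge2$ be an integer to be chosen, and put $p=1/w$ and $\Sigma=\{0,\dots,w-1\}^{\ell+1}$. At each body site, number the wires passing through it. The $i$th wire is *on* at that site if the $i$th digit of the label is 0. A terminal is *on* if all its digits are 0, and each wire ending there shares its status. Otherwise we say *off*.

Let $d_{cc'}(x)$ count the edges of the wire $cc'$ at whose two ends the wire has different status. Let $A(x)$ be the set of cells whose terminal is on. Define

$$\tilde U(x)=\sum_{\text{wires }cc'}W(c,c')\,d_{cc'}(x)+\frac{N-|A(x)|}2,\qquad U=\frac{\tilde U}{2\ell}.$$

The terms of $\tilde U$ involving any one site add up to at most $2\ell$, so $U$ is a pairwise energy function. Its minimum is 0, attained when all digits are 0.

A wire with exactly one terminal on has $d_{cc'}\ge1$. Writing $A=A(x)$, we get

$$\tilde U(x)\ge|A|-\langle1_A,W1_A\rangle+\frac{N-|A|}2=H(A).$$

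So (A) holds with $\varepsilon=\eta/(16\ell\Delta^2m)$.

*Step 3. An off terminal clears its wires.* Put $\tau_j=p^{1/2-j}$ for $1\le j\le\ell$. A mark at a body site *proposes* the set of wires that would be on there if it were accepted.

Fix a wire $\omega$ and list its sites from one end as $z_0,z_1,\dots,z_{h+1}$. We define events $C_i(\sigma)$ for $0\le i\le h$ and real times $\sigma>i\tau_\ell$. The event $C_0(\sigma)$ always occurs. For $i\ge1$, the event $C_i(\sigma)$ occurs if the following hold for every set $X$ of wires through $z_i$ with $\omega\in X$:

- no mark at $z_i$ in the interval $(\sigma-\tau_{|X|},\sigma)$ proposes $X$;
- some forced mark at $z_i$ in that interval proposes $X\setminus\{\omega\}$, and $C_{i-1}(\sigma')$ occurs, where $\sigma'$ is the time of the last such mark.

*Claim.* Suppose that an admissible trajectory has $z_0$ off throughout an open interval containing $[\sigma-i\tau_\ell,\sigma]$, and that $C_i(\sigma)$ occurs. Then $\omega$ is off at $z_i$ just before time $\sigma$.

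This is clear for $i=0$. Let $i\ge1$, and suppose that the set $X$ of wires on at $z_i$ just before $\sigma$ contains $\omega$. Since $X$ was not proposed during $(\sigma-\tau_{|X|},\sigma)$, the set of wires on at $z_i$ has been $X$ throughout this interval. By induction, $\omega$ is off at $z_{i-1}$ just before $\sigma'$. The move proposed at $\sigma'$ therefore removes the disagreement of $\omega$ on the edge $z_{i-1}z_i$, creates at most one on $z_iz_{i+1}$, and affects no other wire. It does not raise the energy and its mark is forced, so it is accepted. This changes $X$, a contradiction, and the claim follows.

If $|X|=j$, marks proposing $X$ arrive at rate at most $p^j$. Forced marks proposing $X\setminus\{\omega\}$ arrive at rate at least $\alpha2^{-\ell}p^{j-1}$. The events $C_{i-1}(\cdot)$ depend only on the marks at $z_1,\dots,z_{i-1}$, which are independent of those at $z_i$. Hence $\rho_i=\sup_\sigma P\{C_i(\sigma)\text{ fails}\}$ satisfies

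$$\rho_0=0,\qquad \rho_i\le2^\ell\left(p^{1/2}+\exp(-\alpha2^{-\ell}p^{-1/2})+\rho_{i-1}\right).$$

Since $h\le L$, we obtain $\rho_h\le\rho(p)$ for every wire. Here $\rho(p)$ depends only on $p,\Delta,\eta,\alpha$, and $\rho(p)\to0$ as $p\to0$.

*Step 4. The faults.* Put $\tau=(L+1)\tau_\ell$. Declare $(c,0)$ a fault if the terminal of $c$ is on initially, or receives a mark proposing "on" during $I_0$. For $j\ge1$, declare $(c,j)$ a fault unless all of the following hold:

- the terminal of $c$ receives no mark proposing "on" during $I_{j-1}\cup I_j$;
- it receives a forced mark proposing "off" during $(j\tau-\tau_\ell,j\tau)$, the last such mark arriving at time $\sigma$, say;
- $C_h(\sigma)$ occurs for every wire ending at this terminal, with the sites listed from the other end.

We prove (B) by induction. It is clear for $j=0$. Let $j\ge1$ and $c\notin B_j$, and write $B=B_{j-1}$. Then $(c,j)$ is not a fault, and $(W1_B)(c)\le1/4$.

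For $c'\notin B$ the terminal of $c'$ is off throughout $I_{j-1}$, and $[\sigma-L\tau_\ell,\sigma]$ lies in the interior of $I_{j-1}$. By the claim, just before $\sigma$ every wire $cc'$ with $c'\notin B$ is off at the site next to the terminal of $c$. If this terminal is on just before $\sigma$, then $c\in B$, and switching it off changes $\tilde U$ by at most

$$\frac12+(W1_B)(c)-\bigl(1-(W1_B)(c)\bigr)\le0 .$$

So the forced mark is accepted. In either case the terminal is off just after $\sigma$, and it stays off until the end of $I_j$. This proves (B).

A given pair is a fault with probability at most

$$2\tau p^{\ell+1}+e^{-\alpha\tau_\ell/2}+D\rho(p).\tag{4.4}$$

This tends to 0 with $p$, because $\tau p^{\ell+1}=(L+1)p^{3/2}$. Choose $w$ so that (4.4) is at most $\theta^{3D^2}$.

For $j\ge1$, whether $(c,j)$ is a fault depends only on the marks during $I_{j-1}\cup I_j$ in cells $c'\sim c$. For $j=0$ it depends only on the initial label of the terminal and its marks during $I_0$. So each pair shares its randomness with at most $3D^2$ pairs, itself included. Among any $i$ pairs we can therefore select at least $i/3D^2$ whose fault events are independent. This verifies the hypothesis of Lemma 4.2 and proves the first assertion, with $q=w^{\ell+1}$.

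*Step 5. Two labels.* Now let $\Sigma=\{0,1\}$ and $\tau=1$, and leave $m$ to be chosen. Let $A(x)$ be the set of cells in which every label is 1, and put $U(x)=H(A(x))$. We have

$$H(A)=\sum_{c}\left[\tfrac12+1_A(c)\left(\tfrac12-(W1_A)(c)\right)\right],$$

and each bracket lies in $[0,1]$. Assigning it to the terminal of $c$ shows that $U$ has range $(s+1)\Delta m$. The minimum is $H(\mathcal C)=0$, so (A) holds with $\varepsilon=\eta/(8\Delta^2m)$.

A site is a *guard* for $I_0$ if its initial label is 0 and it receives no mark during $I_0$. For $j\ge1$ it is a guard for $I_j$ if it receives exactly one mark during $I_{j-1}$, that mark is forced and proposes 0, and it receives none during $I_j$. Each of these events has probability at least $\alpha/2e^2\ge\alpha/15$. Declare $(c,j)$ a fault if $c$ contains no guard for $I_j$.

Faults whose times have the same parity are independent. So $i$ given pairs are all faults with probability at most $e^{-\alpha mi/30}$. Since $s$ does not depend on $m$, the number $D$ is polynomial in $m$. We may therefore choose $m\ge2\Delta/\eta$ with $e^{-\alpha m/30}\le\theta$.

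For (B), the case $j=0$ is again clear. Let $j\ge1$ and $c\notin B_j$, and consider the mark received during $I_{j-1}$ by a guard in $c$. By induction $A=A(x)\subset B_{j-1}$ just before this mark. The proposed move either leaves $A$ unchanged or removes $c$ from it. In the second case,

$$H(A\setminus\{c\})-H(A)=2(W1_A)(c)-W(c,c)-\tfrac12\le0 .$$

So the move is accepted, the guard has label 0 throughout $I_j$, and $c\notin A(x)$ throughout $I_j$. ∎

On a very large graph, large clusters do appear somewhere and may then spread. This is the source of the factor $\min[M,D^{\kappa+t}]$ in (4.2). We deal with it by comparing $K_G$ at two values of $\eta$.

**Theorem 4.1** Let $\eta,\alpha\in(0,1]$. There are $q,K_0\in\mathbb N$ and $\varepsilon,\gamma>0$, depending only on $\Delta,\eta,\alpha$, with the following property. Every graph $G$ with $K_G(\eta)\ge K_0$ carries a pairwise energy function with $q$ labels such that every $\alpha$-annealing process satisfies

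$$P\left\{x_k\in S_\varepsilon\text{ for some }k\le n\,e^{\gamma K_G(\eta)}\right\}\le e^{-\gamma K_G(\eta)}.\tag{4.5}$$

With other constants, the same holds for an energy function with two labels whose range depends only on $\Delta,\eta,\alpha$.

**Proof** Take the constants of either version of Proposition 4.1, with $\eta/2$ and $\alpha^2$ in place of $\eta$ and $\alpha$. Let

$$K_1=K_G(\eta),\qquad K_2=K_G(\eta/2)\ge K_1,\qquad \kappa_i=\left\lfloor\frac{K_i-1}{256\Delta m}\right\rfloor .$$

If $K_0$ is large, then $\kappa_i\ge K_i/(512\Delta m)$.

Suppose first that $K_2\le e^{\kappa_1/4}$. Delete at most $\eta n/2$ edges to obtain a graph $G'$ whose components have at most $K_2$ sites. A partition that cuts at most $\eta n/2$ edges of $G'$ cuts at most $\eta n$ edges of $G$, so $K_{G'}(\eta/2)\ge K_1$. Apply Proposition 4.1 to $G'$ with $\kappa=\kappa_1$ and $t=\lfloor e^{\kappa_1/4}\rfloor$. The resulting energy is also an energy on $G$ of the same kind. Since $M\le K_2$, the right side of (4.2) is at most $8e^{-\kappa_1/2}$.

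Suppose instead that $K_2>e^{\kappa_1/4}$. Apply Proposition 4.1 to $G$ with $\kappa=t=\kappa_2$. The right side of (4.2) is at most $8\kappa_2e^{-\kappa_2}\le8e^{-\kappa_1/2}$.

In both cases $t\ge e^{\kappa_1/4}/(512\Delta m)$. Moreover, the probability that some $\alpha^2$-admissible trajectory visits $S_\varepsilon$ by time $nt/2$ is at most $8e^{-\kappa_1/2}$.

Now take an $\alpha$-annealing process and slow it down. At each time, independently, let it take its next step with probability $\alpha$ and stay idle otherwise. By Section 2, the slowed process can be realized as an $\alpha^2$-admissible trajectory. Since $n\ge K_0$ is large, it takes at least $\alpha nt/8$ steps by time $nt/2$ with probability at least $1/2$. This event is independent of the original process. Hence the original process visits $S_\varepsilon$ by time $\alpha nt/8$ with probability at most $16e^{-\kappa_1/2}$.

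Put $\gamma=1/(4096\Delta m)$, so that $\gamma K_1\le\kappa_1/8$. Then (4.5) holds when $K_0$ is large enough. ∎

**Remarks on Theorem 4.1** (1) One energy function defeats all $\alpha$-annealing processes at once, including those designed for that function. In Proposition 4.1 the decisions on unforced or uphill moves may even depend on future marks.

(2) By a union bound, $e^{\gamma K_G(\eta)/2}$ runs are still unlikely to succeed. This covers independent restarts, and also replicas that exchange temperatures.

(3) The constants are poor, and the energy functions are made for the purpose. The theorem says nothing about typical costs on $G$.

Combining the two bounds gives the classification.

**Theorem 4.2** Let $\mathcal G$ be a class of graphs of degree at most $\Delta$, and let $f:\mathbb N\to[1,\infty)$. The following are equivalent.

(a) For every $\eta>0$, the ratio $K_G(\eta)/f(n)$ is bounded on $\mathcal G$.

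(b) For every $q,r,\varepsilon$ there are $T$ and $C$ such that, for every energy function with $q$ labels and range $r$ on a graph in $\mathcal G$ and every initial state, the chain at constant temperature $T$ has $P\{x_k\in S_\varepsilon\}\ge1-e^{-n}$ for all $k\ge ne^{Cf(n)}$.

(c) For some $\alpha>0$ and every $q,\varepsilon$ there is a $C$ such that, for every pairwise energy function with $q$ labels on a graph in $\mathcal G$, some $\alpha$-annealing process visits $S_\varepsilon$ by time $ne^{Cf(n)}$ with probability at least $e^{-Cf(n)}$.

(d) Statement (c) holds for energy functions with two labels and range $r$, with "every $r,\varepsilon$" in place of "every $q,\varepsilon$."

**Proof** Corollary 3.1 shows that (a) implies (b). The annealing chain started from a uniformly random state is a 1-annealing process, so (b) implies (c) and (d).

Assume (c) or (d), and fix $\eta\in(0,1]$. Take the constants of the corresponding version of Theorem 4.1, and then the constant $C$ that the assumption provides for them. A graph in $\mathcal G$ with $K_G(\eta)\ge K_0$ and $\gamma K_G(\eta)>Cf(n)$ would contradict (4.5). Hence $K_G(\eta)\le\max[K_0,Cf(n)/\gamma]$ on $\mathcal G$, which gives (a). ∎

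Say that annealing is a *linear-time* (*polynomial-time*) *approximation scheme* on $\mathcal G$ if, for each $q,r,\varepsilon$, every energy function with these parameters on a graph in $\mathcal G$ admits a schedule under which the chain, started uniformly, visits $S_\varepsilon$ with probability at least $1/2$ in $O(n)$ (respectively $n^{O(1)}$) steps. The implied constants may depend on $\mathcal G,q,r,\varepsilon$.

**Corollary 4.1** Let $\mathcal G$ be a class of graphs of bounded degree.

(i) Annealing is a linear-time approximation scheme on $\mathcal G$ iff $\mathcal G$ is hyperfinite.

(ii) It is a polynomial-time approximation scheme on $\mathcal G$ iff $K_G(\eta)=O(\log n)$ on $\mathcal G$ for every $\eta>0$.

Both statements remain true if only constant temperatures are allowed, or if all $\alpha$-annealing processes are allowed for a fixed $\alpha$.

**Proof** Take $f=1$ and $f=1+\log n$ in Theorem 4.2. ∎

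We end the section with some comparisons. The lower bounds of [7] concern a natural problem on specially constructed graphs, whereas Theorem 4.1 concerns a constructed problem on an arbitrary graph. The approximation scheme for minor-free graphs is due to [9]. Section 3 supplies the dependence $e^{O(K)}$ on an arbitrary graph of bounded degree, which the classification requires.

Wegener [15] showed that cooling can beat every constant temperature. His examples concern exact optimization with widely differing weights, so they do not conflict with Corollary 4.1. Romero, Wrochna and Živný [16] give structural conditions under which *some* approximation scheme exists for constraint satisfaction problems, and they ask about a converse. Our converse is limited to annealing processes, but it needs no complexity assumption.

## 5. Conclusion

We have studied the finite-time criterion of Gelfand and Mitter for local costs on graphs of bounded degree. In the worst case, and up to a change in the accuracy, the number of steps per site is exponential in the size of the pieces into which the graph can be cut. Annealing thus matches exhaustive search on the pieces without being told where they are. No process satisfying (2.1) and (2.2) from a random start does essentially better.

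Our hard costs use either many labels or a long range, depending on $\eta$. We do not know whether the classification holds for the annealing chain when the costs are both binary and pairwise. Graphs of unbounded degree, and costs whose terms have widely differing sizes, also remain to be classified.

## 6. Appendix

**Proof of Lemma 4.1** In each component of $G$ with at least $m$ sites, take a spanning tree rooted at a leaf. Repeatedly split off the descendants of a deepest vertex having at least $m$ descendants, counting the vertex itself. Each such subtree has at most $1+(\Delta-1)(m-1)$ sites. When fewer than $m$ sites remain, add them to the last subtree.

This gives at most $n/m$ cells, each spanned by a tree and having between $m$ and $\Delta m$ sites. Take a leaf of each tree as the terminal. Let $e(c,c')$ be the number of edges between the bodies of distinct cells $c$ and $c'$.

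We next use a standard pruning argument. Put $k=256\kappa$. As long as some nonempty set $A$ of at most $k$ remaining cells has fewer than $\eta m|A|/4$ such edges to the other remaining cells, discard $A$. Let $\mathcal C$ consist of the $N$ cells that survive.

Partition $V$ into the components with fewer than $m$ sites, the union of each discarded set, and the surviving cells. Every block has at most $\Delta mk<K_G(\eta)$ sites, so more than $\eta n$ edges are cut. At most $\Delta n/m\le\eta n/2$ of these meet a terminal. At most $\eta n/4$ others meet a discarded cell. At most $\Delta^2mN/2$ join surviving cells. Hence $N\ge\eta n/(2\Delta^2m)$.

For distinct $c,c'\in\mathcal C$ put $R(c,c')=e(c,c')/(2\Delta^2m)$, and choose the diagonal so that $R$ is stochastic. The diagonal entries are at least $1/2$, so the eigenvalues of $R$ lie in $[0,1]$. Each row has at most $\Delta^2m+1$ positive entries. Thus $W=R^s$ satisfies (i).

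For (ii) we use Cheeger's argument and the truncation of [17]. Let $\varphi=\eta/8\Delta^2$. The pruning ensures that

$$\sum_{c\in A,\,c'\notin A}R(c,c')\ge\varphi|A|,\qquad|A|\le k .$$

Let $g\ge0$ be supported on at most $k$ cells. Apply this inequality to the level sets of $g^2$ and integrate. With sums over unordered pairs of distinct cells, we get

$$\varphi\|g\|^2\le\sum R(c,c')\,|g(c)^2-g(c')^2|\le\langle g,(I-R)g\rangle^{1/2}\|g\|.$$

The last step uses the Cauchy–Schwarz inequality and the bound $\sum R(c,c')(g(c)+g(c'))^2\le\|g\|^2$. So $\langle g,(I-R)g\rangle\ge\varphi^2\|g\|^2$.

Now let $g\ge0$ be arbitrary, and put $\tilde g=\max[0,\,g-\|g\|_1/k]$. This function is supported on at most $k$ cells. Its differences are no larger than those of $g$, and $\|\tilde g\|^2\ge\|g\|^2-2\|g\|_1^2/k$. Therefore

$$\|Rg\|^2\le\langle g,Rg\rangle\le(1-\varphi^2)\|g\|^2+2\varphi^2\|g\|_1^2/k .$$

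Since $R$ preserves $\|g\|_1$ and $s\varphi^2\ge5$, iteration gives

$$\|W1_A\|^2\le e^{-5}|A|+2|A|^2/k .$$

For $|A|\le2\kappa$, each term on the right is at most $|A|/64$. ∎

**Proof of Lemma 4.2** The argument is of Peierls type. It is related to Toom's stability theorem [18] and to the analysis of decoders for expander codes [19], [20].

Call the pairs $(c,j)$ *points*. Join distinct points $(c,j)$ and $(c',j')$ when $c\sim c'$ and $|j-j'|\le1$. This graph has degree at most $3D$. For a finite set $Z$ of points let $Z_j=\{c:(c,j)\in Z\}$, with $Z_{-1}=\emptyset$. Call $Z$ *closed* if every $(c,j)\in Z$ is a fault or satisfies $c\in\Phi(Z_{j-1})$.

Unions of closed sets are closed. Components of closed sets are closed, because whether $c\in\Phi(A)$ depends only on the cells of $A$ related to $c$ by $\sim$. A closed set also stays closed when a point of greatest time is removed.

Suppose that $c$ lies in a large connected subset of $B_j$, with $j<t$. Choose a connected $Z_j\subset B_j$ with $\kappa+1$ cells that contains $c$. For $i=j,\dots,1$, let $Z_{i-1}$ consist of the cells of $B_{i-1}$ related by $\sim$ to a cell of $Z_i$. The resulting set $Z$ is connected and closed, and has more than $\kappa$ points. Its cells lie within $\kappa+t$ steps of $c$, and in the same component of $G$. So $Z$ lies in a nonrandom set $\Lambda$ of at most $t\min[M,D^{\kappa+t}]$ points.

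Among the connected closed subsets of $Z$ with more than $\kappa$ points, take a minimal one. Remove from it a point $z$ of greatest time. Every remaining component is closed and joined to $z$, and by minimality has at most $\kappa$ points. Collect such components until their union $Y$ has at least $\kappa$ points. Then $Y$ is closed, $Y\cup\{z\}$ is connected, and $\kappa\le|Y|\le2\kappa$.

By (4.1),

$$|Y_i|\le|Y_i\cap F_i|+|Y_{i-1}|/2$$

for every $i$. Summing over $i$ shows that at least half the points of $Y$ are faults.

A connected set of $i+1$ points containing $z$ is the range of a walk of length $2i$ from $z$, so there are at most $(3D)^{2i}$ such sets. At least half of $i$ given points are faults with probability at most $2^i\theta^{i/2}$. The probability in the lemma is therefore at most

$$|\Lambda|\sum_{i\ge\kappa}\left(18D^2\theta^{1/2}\right)^i=|\Lambda|\sum_{i\ge\kappa}(eD^2)^{-i}\le2|\Lambda|\,(eD^2)^{-\kappa}.\qquad∎$$
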